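# The Communication Cost of Globally Optimal Local Coefficients in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can use a validation set to choose the weight of each client. The resulting bi-level problem is non-convex, and the usual guarantee is that the weights are stationary. We ask how much the $N$ clients must upload for the weights to be globally near-optimal.

For ridge regression in dimension $d$, we prove a worst-case lower bound of $\Omega(Nd^2/\log^4 d)$ bits. Up to logarithms, this is the cost of uploading every local Hessian. The bound holds at constant accuracy once $N\le e^{\sqrt d}$ and both $N$ and the condition number exceed a polylogarithm of $d$. It allows any number of rounds, unlimited computation and free messages from the server. In contrast, at constant accuracy and polylogarithmic condition number, stationary weights cost only $\tilde O(N+d)$ uploaded bits. For any fixed condition number above 1 and $N=d^{\Theta(1)}$ clients, the cost per client of global optimality is subquadratic in $d$, but its exponent tends to 2 as the error tends to 0.

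## 1 Introduction

Federated learning trains a model on data that remain on the clients. Some of those data help with the server's task and some do harm, so the coefficient given to each local objective matters. The paper *Local Coefficient Optimization in Federated Learning* (Anonymous, n.d.), which we call LCO, selects the coefficients with a validation loss $f_0$ held by the server:

$$
\min_{x\in\mathcal X}\ F(x):=f_0(w^*(x)),\qquad w^*(x)=\arg\min_{w\in\mathbb R^d}\sum_{i=1}^N x^{(i)}f_i(w). \tag{1}
$$

Here $\mathcal X$ is the probability simplex. LCO gives a primal-dual method in which each client uploads two $d$-dimensional vectors per step, and proves convergence to a stationary point of $F$.

The goal in (1), however, is the best weighting, and a stationary point may be far from it. For quadratic losses there is an obvious way to find the best weighting: collect all $N$ Hessians and solve the problem centrally. This is the kind of transfer that federated learning is meant to avoid. For fixed weights and moderate condition number, interaction does avoid it, since gradient descent needs only a few vectors from each client. One might expect interaction to do the same for the choice of weights.

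We show that it does not. The obstruction is not computational, because the server and clients may compute anything they like. It does not come from high precision either. In our instances some weighting fits the validation task almost perfectly, while a protocol with small upload does essentially no better than the zero model.

Our contributions concern quadratic losses with condition number $\kappa$:

- **Global optimality costs as much as centralization, up to logarithms.** For every fixed error below $1/2$, the clients must upload $\Omega(Nd^2/\log^4d)$ bits, provided $\kappa\ge C\log^6d$ and $C\log^7d\le N\le e^{\sqrt d}$ (Theorem 1).
- **The obstruction persists at every fixed $\kappa>1$.** With $N=d^{\Theta(1)}$ and small fixed error $\epsilon$, the cost per client is $d^{2-\delta}$, where $\delta$ has order $1/\log(1/\epsilon)$ up to a factor $\log\log(1/\epsilon)$ (Theorems 2 and 3).
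- **Stationarity is much cheaper.** A variant of LCO's method uploads $(N+d)\,\mathrm{poly}(\kappa/\epsilon)\log(2d)$ bits in total (Theorem 3).

The main tool is a new contraction inequality for random rotations about which only limited information is known (Lemma 1).

## 2 Related Work

### 2.1 Learning Client Weights

Huang et al. (2022) study essentially the same formulation as LCO. They obtain global guarantees when $F$ is convex and stationarity otherwise. Roy et al. (2023) treat (1) as optimization over a Pareto set and also prove stationarity. Ivanova & Ablin (2023) show that warm-started reweighting can end at poor, sparse weights. Faw et al. (2019) and Mansour et al. (2020) search for good mixtures using limited target data. These works analyze particular algorithms or sample sizes. We know of no published lower bound on the communication needed to solve (1) globally.

### 2.2 Communication Lower Bounds

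Tsitsiklis & Luo (1987) proved a bound linear in $d$ for distributed convex optimization. Vempala et al. (2020) and Ghadiri et al. (2024) study the bit complexity of regression. Two earlier results are closest to ours.

- Arjevani & Shamir (2015) show that training on well-conditioned quadratics needs $\Omega(d^2)$ bits if only *one round* is allowed.
- Li et al. (2023) prove an $\Omega(Nd^2)$ bound for relative-error regression when the data matrix is a sum of matrices held by the clients and its conditioning is unrestricted.

A lower bound for training cannot yield our theorem, because in our regime gradient descent trains any fixed mixture with $\tilde O(d)$ bits per client.

Our instances are matrix-valued versions of the chain quadratic of Nesterov (2004), which Arjevani & Shamir split among machines. Mixing on spheres and compact groups was used for communication lower bounds by Klartag & Regev (2011) and Arunachalam et al. (2023). They obtain $\Omega(d^{1/3})$ and $\Omega(\sqrt d)$ for their problems by hypercontractivity. We need an estimate that remains useful after nearly $d^2$ bits have been revealed about each matrix. The product form of the posterior given a transcript is a standard tool; see Bar-Yossef et al. (2004).

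## 3 Algorithm Design

We first describe the protocols against which the lower bounds should be compared. Up to additive constants in the client losses, write

$$
f_i(w)=\tfrac12w^\top A_iw-b_i^\top w\quad(1\le i\le N),\qquad f_0(w)=\tfrac12(w-a)^\top A_0(w-a).
$$

Put $A(x)=\sum_ix^{(i)}A_i$ and $b(x)=\sum_ix^{(i)}b_i$, so that $w^*(x)=A(x)^{-1}b(x)$. Differentiating gives LCO's equation (4).

**Proposition 1 (LCO).** *Suppose $A_1,\dots,A_N$ are positive definite, and let $\lambda^*(x)=-A(x)^{-1}\nabla f_0(w^*(x))$. Then $\partial F(x)/\partial x^{(i)}=\lambda^*(x)^\top\nabla f_i(w^*(x))$.*

Only clients of positive weight are needed to compute $w^*$ and $\lambda^*$. As LCO's Remark 1 observes, a client can then report its partial derivative as one number. Algorithm 1 combines this with Frank–Wolfe steps (see Lacoste-Julien, 2016), which keep the support of $x$ small. Square brackets mark quantities that a client rounds and uploads. Parameters are given in Appendix C.

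**Algorithm 1** Stationary coefficients

```
x ← e_1
repeat
    (only clients with x^(i) > 0 take part in the next two lines)
    w ← 0; do K times: w ← w − (1/κ) Σ_i x^(i) [A_i w − b_i]
    λ ← 0; do K times: λ ← λ − (1/κ) (∇f_0(w) + Σ_i x^(i) [A_i λ])
    send (w, λ) to all clients; client i returns G_i = [λᵀ ∇f_i(w)]
    j ← argmin_i G_i
    if G_j ≥ −3ε/4, return x
    x ← (1 − η) x + η e_j
```

For global optimality, a small power of $d$ can be saved over uploading the Hessians. Algorithm 2 uses chained bilinear sketches, an idea of Li et al. (2014).

**Algorithm 2** Globally near-optimal coefficients in one round

```
for each of several independent repetitions, in parallel:
    draw shared t × d matrices S_1, ..., S_2k with entries ±1/√t
    client i uploads [S_j A_i S_{j+1}ᵀ] and [S_j b_i] for all j
the server estimates a polynomial approximation of F from the sketches
return a minimizer of this estimate over the simplex
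```

## 4 Theoretical Analysis

An *instance* is a family of quadratics as in Section 3 with the following properties.

- **(A1)** $I\preceq A_i\preceq\kappa I$ for $1\le i\le N$, where $\kappa>1$.
- **(A2)** $0\preceq A_0\preceq I$ and $\|a\|\le1$.
- **(A3)** $\|w^*(x)\|\le1$ for all $x\in\mathcal X$.

In a *protocol*, the server knows $f_0$ and client $i$ knows $f_i$. Shared and private randomness are allowed. At each step the server selects a client and sends it an arbitrary message, and the client replies with one bit. Finally the server outputs $\hat x\in\mathcal X$. The *cost* is the worst-case total number of bits sent by the clients.

Let $B^*(d,N,\kappa,\epsilon)$ be the least cost of a protocol that, on every instance, achieves $F(\hat x)\le\min_{\mathcal X}F+\epsilon$ with probability at least $2/3$.

**Remark 1.** These instances meet LCO's regularity assumptions with $\mu=1$, $L_1=\kappa$, $L_2=0$ and $D_w=2\kappa$. Our lower bounds therefore apply to its function class. Noisy gradients and partial participation only restrict the protocol further. Note also that $0\le F\le2$, and that the zero model has validation loss at most $1/2$.

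**Theorem 1.** *For every $\alpha\in(0,1/10]$ there are $c,C>0$ such that the following holds. Suppose*

$$
d\ge C,\qquad \kappa\ge C\log^6d,\qquad C\log^7d\le N\le e^{\sqrt d}.
$$

*For every protocol of cost at most $cNd^2/\log^4d$ there is an instance on which*

$$
\min_{\mathcal X}F\le3\alpha\qquad\text{and}\qquad\Pr\big[F(\hat x)>\tfrac12-2\alpha\big]\ge\tfrac34 .
$$

*In particular, $B^*=\Omega(Nd^2/\log^4d)$ in this range for every fixed $\epsilon<1/2$, with constants depending on $\epsilon$.*

Since $\alpha$ is arbitrary, the same bound applies to approximating $\min F$ within any constant factor.

**Theorem 2.** *Fix $\gamma\in(0,1]$. Let $d^\gamma\le N\le e^{\sqrt d}$, with $d$ sufficiently large in terms of $\kappa,\epsilon,\gamma$. Then $B^*\ge Nd^{2-\delta}$ in each of the following cases.*

*(a) $\kappa>1$ is arbitrary, $\epsilon\le\epsilon_0(\kappa,\gamma)$, and $\delta=C(\kappa,\gamma)\dfrac{\log\log(1/\epsilon)}{\log(1/\epsilon)}$.*

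*(b) $\epsilon<1/2$ is arbitrary, $\kappa\ge\kappa_0(\epsilon,\gamma)$, and $\delta=C(\epsilon,\gamma)\,\kappa^{-1/3}$.*

**Theorem 3.** *Let $0<\epsilon<1$ and assume (A1)–(A3).*

*(a) Uploading the rounded objectives gives $B^*=O(Nd^2\log(2\kappa d/\epsilon))$.*

*(b) With $k=\lceil\sqrt\kappa\log(64/\epsilon)\rceil$, Algorithm 2 gives $B^*\le C(\kappa,\epsilon)\,Nd^{2-1/k}\log(2d)\log(2N)$.*

*(c) Algorithm 1 is deterministic, has cost $(N+d)\,\mathrm{poly}(\kappa/\epsilon)\log(2d)$, and returns $x$ with $\max_{y\in\mathcal X}\langle\nabla F(x),x-y\rangle\le\epsilon$.*

Thus Theorem 1 is tight up to a factor $O(\log^5d)$ when $\kappa\le d^{O(1)}$. Part (b) shows that a positive $\delta$ is unavoidable in Theorem 2.

**Remark 2.** The proof bounds information as well as bits. In the instances for Theorem 1, a constant fraction of the clients hold private ridge-regression data, each described by a random $D\times D$ matrix with $D=\Theta(d/\log^2d)$. Under the distribution $\mathbb P$ of Appendix B, the server's view in any correct protocol has mutual information $\Omega(ND^2)$ with these data. This is a constant amount per matrix entry.

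### 4.1 Proof Sketch of Theorems 1 and 2

We split the model into blocks $w_1,\dots,w_n\in\mathbb R^D$ and assign each client to one of $n$ *slots*. A client in slot $j$ holds an orthogonal matrix $U$, and its loss asks for $w_j\approx Uw_{j-1}$. Choosing one client per slot gives a *path*, which carries a fixed vector $v$ through a product of rotations. We plant one path that carries $v$ close to the validation target.

Checking a given path is cheap, since the clients can pass a single vector along it. But there are too many paths to check, and what a client reveals must be useful for many paths at once. To exploit this, we put slots of known rotations between the slots of private ones. On a random path, the direction entering a private matrix is then isotropic, however the protocol chose what to learn about that matrix.

The next lemma quantifies the resulting loss. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^D$, and let $\mathsf H$ be Haar measure on $O(D)$. For a $C^1$ function $f$ on the sphere, with tangential gradient $\nabla f$, and a probability measure $\nu$ on $O(D)$, define

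$$
T_Uf(y)=f(U^\top y),\qquad T_\nu f=\int T_Uf\,d\nu(U),\qquad J(f)=\int\|\nabla f\|\,d\sigma .
$$

Call a finitely supported random orthogonal matrix $V$ *isotropic* if $\mathbb E[Vyy^\top V^\top]=I/D$ for every unit vector $y$.

**Lemma 1** (Contraction, proved in Appendix A). *If $D\ge4$ and $V$ is isotropic, then for all $f$ and $\nu$,*

$$
\mathbb E_V\,J(T_\nu T_Vf)\le4\left(\frac{\mathrm{KL}(\nu\|\mathsf H)}{D^2}\right)^{1/4}J(f).
$$

We apply the lemma to the posterior law of each private matrix at the end of the protocol. These posteriors are independent, however many rounds were used. If they are not informative enough, the density of the transported vector becomes nearly uniform along a random path, and the server cannot tell that the path was planted. This gives the following statement, from which both theorems follow by choosing parameters.

**Proposition 2** (Proved in Appendix B). *For every $\alpha\in(0,1/10]$ there are $c,C>0$ such that the following holds. Let $s,L\ge1$ be integers, let $\kappa>1$, and put*

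$$
n=\left\lceil\frac{2s(L+1)}{\alpha}\right\rceil,\qquad g=\left(1+\frac{2n^2}{\kappa-1}\right)^{-n}.
$$

*Suppose*

$$
N\ge8nd^{2/L},\qquad N\ge Cs\kappa/g^2,\qquad d\ge Cn\kappa^3g^{-4}\log(2N). \tag{2}
$$

*Then for every protocol of cost at most $cN(d/n)^{2-2/s}$ there is an instance with $\frac{1-\alpha}2\le f_0(0)\le\frac12$ on which*

$$
\min_{\mathcal X}F\le f_0(0)-(\tfrac12-2\alpha)g^2,\qquad\Pr\big[F(\hat x)>f_0(0)-\alpha g^2\big]\ge\tfrac34 .
$$

### 4.2 Proof Sketch of Theorem 3

Part (a) is a perturbation bound. For (b), Chebyshev approximation expresses $F$ through products of at most $2k-1$ matrices, and the sketches estimate all such products simultaneously. For (c), the curvature of $F$ along segments of the simplex is $O(\kappa^2)$, independently of $N$ and $d$. Algorithm 1 therefore stops after $O(\kappa^2/\epsilon^2)$ steps, and only that many clients ever send a vector. Appendix C has the details.

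## 5 Conclusion

In the range of Theorem 1, choosing globally near-optimal local coefficients requires uploading as much as centralizing the problem does, up to logarithmic factors. Stationary coefficients are far cheaper. A method with the communication budget of LCO therefore needs further assumptions on the data to guarantee global optimality.

The bounds are worst-case and asymptotic, and we have not optimized the constants or the powers of $\log d$. For fixed $\kappa$ and $\epsilon$ we do not determine the exact exponent. Our bounds on its distance from 2 differ by a factor $\log\log(1/\epsilon)$ in the accuracy, and lie between $\kappa^{-1/2}$ and $\kappa^{-1/3}$ in the condition number.

## References

Anonymous. Local coefficient optimization in federated learning. Manuscript under double-blind review, n.d.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

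S. Arunachalam, U. Girish, and N. Lifshitz. One clean qubit suffices for quantum communication advantage. arXiv:2310.02406, 2023.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

M. Faw, R. Sen, K. Shanmugam, C. Caramanis, and S. Shakkottai. Mix and match: An optimistic tree-search approach for learning models from mixture distributions. arXiv:1907.10154, 2019.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

Y. Huang, Q. Lin, N. Street, and S. Baek. Federated learning on adaptively weighted nodes by bilevel optimization. arXiv:2207.10751, 2022.

A. Ivanova and P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.

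B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

Y. Li, H. Lin, and D. P. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. arXiv:2307.05117, 2023.

Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. arXiv:2007.09762, 2020.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Roy, G. So, and Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145, 2023.

J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

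S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. *SODA*, 2020.

## A Contraction on the Sphere

Throughout, $D\ge4$, and densities on the sphere are taken with respect to $\sigma$. We use two standard facts. First, if $y$ is uniform on the unit sphere of $\mathbb R^k$, then

$$
\mathbb E\,e^{\langle c,y\rangle}\le e^{\|c\|^2/(2k)}. \tag{3}
$$

Second, the Donsker–Varadhan inequality states that for bounded measurable $X$,

$$
\mathbb E_\nu X\le\mathrm{KL}(\nu\|\mathsf H)+\log\mathbb E_{\mathsf H}\,e^X. \tag{4}
$$

**Proof of Lemma 1.** Write $m=\mathrm{KL}(\nu\|\mathsf H)$. Since $\nabla T_Uf(y)=U\nabla f(U^\top y)$, neither $T_V$ nor $T_\nu$ increases $J$. We may therefore assume $m<D^2/256$ and $J(f)>0$.

*Step 1: duality.* Let $\psi_V(y)$ be the unit vector in the direction of $\nabla T_\nu T_Vf(y)$, or zero where this gradient vanishes. Substituting $y=UV\xi$ gives

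$$
J(T_\nu T_Vf)=\iint\big\langle\psi_V(UV\xi),\,UV\nabla f(\xi)\big\rangle\,d\sigma(\xi)\,d\nu(U).
$$

Draw $\xi$ with density $\|\nabla f\|/J(f)$, independently of $V$. Set $u=V\xi$ and $h=V\nabla f(\xi)/\|\nabla f(\xi)\|$. These are orthogonal unit vectors, and isotropy gives $\mathbb E\,uu^\top=\mathbb E\,hh^\top=I/D$. With $U\sim\nu$ independent of $(V,u,h)$,

$$
\frac{\mathbb E_VJ(T_\nu T_Vf)}{J(f)}=\mathbb E\,\langle\psi_V(Uu),Uh\rangle. \tag{5}
$$

*Step 2: independent copies are nearly orthogonal.* Let $q=\lfloor\sqrt m\rfloor+1$, so that $2q-1\le D/8+1\le D/2$. Take $q$ independent copies $(V_t,u_t,h_t)$, independent of $U$. Define

$$
E_t=\operatorname{span}\{u_j,h_j:j<t\},\qquad E_t^+=E_t+\mathbb Ru_t.
$$

Write $h_t=h_t^\parallel+h_t^\perp$ with $h_t^\parallel\in E_t^+$ and $h_t^\perp\perp E_t^+$. If $\Pi$ is the orthogonal projection onto $E_t$, we claim

$$
\|h_t^\parallel\|^2\le\|\Pi h_t\|^2+\|\Pi u_t\|^2. \tag{6}
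$$

This is immediate if $u_t\in E_t$. Otherwise, using $h_t\perp u_t$,

$$
\|h_t^\parallel\|^2=\|\Pi h_t\|^2+\frac{\langle\Pi h_t,\Pi u_t\rangle^2}{1-\|\Pi u_t\|^2}\le\frac{\|\Pi h_t\|^2}{1-\|\Pi u_t\|^2}.
$$

Multiplying by the denominator and using $\|h_t^\parallel\|\le1$ proves (6). The space $E_t$ is independent of $(u_t,h_t)$ and has dimension at most $2(q-1)$. Hence

$$
\mathbb E\|h_t^\parallel\|\le2\sqrt{(q-1)/D}. \tag{7}
$$

*Step 3: predicting new directions costs information.* Fix the $q$ copies, and let $X_t=\langle\psi_{V_t}(Uu_t),Uh_t^\perp\rangle$.

Suppose first that $U\sim\mathsf H$, and condition on the restriction of $U$ to $E_t^+$. This determines $X_1,\dots,X_{t-1}$ and $\psi_{V_t}(Uu_t)$. The vector $Uh_t^\perp$ is conditionally uniform on a centered sphere of radius at most 1 in $(UE_t^+)^\perp$, a space of dimension at least $D/2$. Applying (3) successively for $t=q,\dots,1$ gives

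$$
\mathbb E_{\mathsf H}\exp\Big(\theta\sum_{t\le q}X_t\Big)\le\exp(q\theta^2/D)\qquad(\theta>0).
$$

By (4), $\mathbb E_\nu\sum_tX_t\le m/\theta+q\theta/D$. The infimum over $\theta$ is $2\sqrt{qm/D}$.

Now average (5) over the $q$ copies and use (7). The result is at most

$$
2\sqrt{\frac m{qD}}+2\sqrt{\frac{q-1}D}\le\frac{4m^{1/4}}{\sqrt D},
$$

because $q-1\le\sqrt m\le q$. ∎

The next lemma is the usual $L^1$ Poincaré inequality on the sphere.

**Lemma 2.** *Every $C^1$ probability density $p$ satisfies $\int(1-p)_+\,d\sigma\le J(p)/\sqrt D$.*

*Proof.* Two independent uniform points can be written as $y(0)$ and $y(\Theta)$, where $y(\theta)=u\cos\theta+e\sin\theta$. Here $(u,e)$ is a uniform orthonormal pair, independent of $\Theta\in[0,\pi]$, and $\mathbb E\Theta=\pi/2$. For each $\theta$, the pair $(y(\theta),y'(\theta))$ is again uniform and orthonormal, so

$$
\mathbb E|\langle\nabla p(y(\theta)),y'(\theta)\rangle|\le J(p)/\sqrt{D-1}.
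$$

Integrating along the arc,

$$
\int(1-p)_+\,d\sigma=\tfrac12\int|p-1|\,d\sigma\le\tfrac12\mathbb E|p(y(0))-p(y(\Theta))|\le\frac{\pi J(p)}{4\sqrt{D-1}}\le\frac{J(p)}{\sqrt D}.\qquad∎
$$

**Lemma 3.** *Let $\alpha\in(0,1/10]$ and $\beta=\lceil80D/\alpha\rceil$. For a unit vector $v$, let $\phi_v(u)$ be the density proportional to $(1+\langle v,u\rangle)^\beta$. Then*

$$
\phi_v(u)=\phi_u(v),\qquad\mathbb E_{u\sim\phi_v}\|u-v\|^2\le\frac\alpha{40},\qquad J(\phi_v)\le\frac{7D}{\sqrt\alpha}.
$$

*Proof.* The normalizing constant does not depend on $v$, which gives symmetry. Under $\phi_v$, the variable $Y=(1-\langle v,u\rangle)/2$ has law $\mathrm{Beta}(\frac{D-1}2,\beta+\frac{D-1}2)$. Thus both $\mathbb EY$ and $\mathbb E[Y/(1-Y)]$ are at most $D/(2\beta)$.

The second claim follows from $\|u-v\|^2=4Y$. Also $\|\nabla\phi_v\|=\beta\sqrt{Y/(1-Y)}\,\phi_v$ almost everywhere. Jensen's inequality then gives $J(\phi_v)\le\sqrt{\beta D/2}\le7D/\sqrt\alpha$. ∎

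## B Proof of the Lower Bounds

We use the parameters of Proposition 2.

### B.1 The Instances

Put $\ell=2s(L+1)$, so that $\ell\le\alpha n$. Let $D=2^r$ be the largest power of two with $nD\le d$. Then $D>d/(2n)$, and (2) ensures $D\ge4$. Split the first $nD$ coordinates of $w$ into blocks $w_1,\dots,w_n\in\mathbb R^D$. The other coordinates will vanish in $a$ and in every $w^*(x)$.

**Known rotations.** We use the standard Pauli twirl. Let

$$
\mathcal P=\left\{\begin{pmatrix}1&0\\0&1\end{pmatrix},\begin{pmatrix}0&1\\1&0\end{pmatrix},\begin{pmatrix}1&0\\0&-1\end{pmatrix},\begin{pmatrix}0&-1\\1&0\end{pmatrix}\right\}.
$$

For every $2\times2$ matrix $H$, we have $\frac14\sum_{P\in\mathcal P}PHP^\top=\frac12\operatorname{tr}(H)I$. Hence a tensor product $V$ of $r$ independent uniform elements of $\mathcal P$ is isotropic. So is $V^\top$, since $V^\top=\pm V$.

Partition the $r$ tensor factors into $L$ sets of size at most $\lceil r/L\rceil$, allowing empty sets. Let $\mathcal V_l$ consist of the tensor products with arbitrary elements of $\mathcal P$ on the $l$-th set and identities elsewhere. Then $|\mathcal V_l|\le4d^{2/L}$. A product of independent uniform elements of $\mathcal V_1,\dots,\mathcal V_L$ has the law of $V$.

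**Slots.** Each client $i$ belongs to one slot and holds a matrix $U_i\in O(D)$. A slot of type $\mathcal V_l$ has one client for each matrix in $\mathcal V_l$. A *private* slot has $M=\lfloor N/(4s)\rfloor\ge N/(8s)$ clients, whose matrices will be random. The slots are arranged as follows.

- The first $\ell/2$ slots repeat the pattern $(\mathcal V_1,\dots,\mathcal V_L,\text{private})$ $s$ times.
- The next $\ell/2$ slots repeat the pattern $(\text{private},\mathcal V_1,\dots,\mathcal V_L)$ $s$ times.
- Each of the last $n-\ell$ slots has one client, with matrix $I$.

By (2), this uses at most $2sM+4nd^{2/L}\le N$ clients. Any remaining clients go in slot $n$ with matrix $I$.

**Losses.** Fix a unit vector $v\in\mathbb R^D$, and let $w_0=gv/\sqrt n$ denote a constant vector. Client $i$ in slot $j$ has the ridge-regression loss

$$
f_i(w)=\tfrac12\|w\|^2+\tfrac{\kappa-1}4\|w_j-U_iw_{j-1}\|^2.
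$$

For a unit vector $z\in\mathbb R^D$, the server has $f_0(w)=\frac12\|w-a\|^2$. The blocks of $a$ are $a_j=0$ for $j\le\ell$ and $a_j=z/\sqrt n$ for $j>\ell$. Thus $\frac{1-\alpha}2\le f_0(0)\le\frac12$, and

$$
F(x)=f_0(0)-\langle a,w^*(x)\rangle+\tfrac12\|w^*(x)\|^2. \tag{8}
$$

A *path* $\omega=(\omega_1,\dots,\omega_n)$ selects one client from each slot. Write $W_\omega=U_{\omega_n}\cdots U_{\omega_1}$.

**Lemma 4.** *For all choices of the private matrices and of $z$, (A1)–(A3) hold. If some path has $\langle z,W_\omega v\rangle\ge1-\alpha$, then $\min F\le f_0(0)-(\frac12-2\alpha)g^2$.*

*Proof.* The Hessian of $\|w_j-U_iw_{j-1}\|^2$ lies between $0$ and $4I$, which gives (A1). Condition (A2) is immediate.

For (A3), fix $x$. Let $c_j$ be $(\kappa-1)/2$ times the total weight of slot $j$, and set $c_{n+1}=0$. Let $\bar U_j$ be the weighted average of the matrices in slot $j$, or zero if the slot has no weight. The minimizer satisfies

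$$
(1+c_j+c_{j+1})w_j=c_j\bar U_jw_{j-1}+c_{j+1}\bar U_{j+1}^\top w_{j+1}. \tag{9}
$$

Since $\|\bar U_j\|\le1$, a block of largest norm would violate (9) if that norm exceeded $\|w_0\|$. Hence $\|w^*(x)\|\le\sqrt n\|w_0\|=g\le1$.

Now give weight $1/n$ to each client of $\omega$, so that $c_j=\bar c:=(\kappa-1)/(2n)$ for all $j\le n$. The vectors $w_j=y_jU_{\omega_j}\cdots U_{\omega_1}w_0$ solve (9) if $y_0=1$ and

$$
\bar c\,(y_{j-1}-y_j)=y_j+\dots+y_n\qquad(1\le j\le n).
$$

Solving backward from a positive $y_n$ and normalizing gives a positive decreasing solution. It satisfies $y_{j-1}\le(1+n/\bar c)y_j$, so every $y_j\ge g$. The last $n-\ell$ matrices are identities, and therefore

$$
\langle a,w\rangle=\frac gn\sum_{j>\ell}y_j\langle z,W_\omega v\rangle\ge(1-\alpha)^2g^2.
$$

Substituting this and $\|w\|\le g$ into (8) finishes the proof. ∎

### B.2 Two Distributions

Under both of the following laws, the private matrices are independent and Haar distributed, and $\omega$ is an independent uniform path. The path is not given to the protocol.

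- Under $\mathbb P$, the vector $z$ is uniform and independent of everything else.
- Under $\mathbb Q$, we draw $u\sim\phi_v$ and then $z\sim\phi_{W_\omega u}$.

**Lemma 5** (No weighting helps under $\mathbb P$).

$$
\mathbb E_{\mathbb P}\sup_{x\in\mathcal X}|\langle a,w^*(x)\rangle|\le\kappa^{3/2}\sqrt{2\log(2N)/D}.
$$

*Proof.* Fix the client matrices and expand

$$
w^*(x)=\sum_{t\ge0}\big(I-A(x)/\kappa\big)^t\,b(x)/\kappa .
$$

We have $\|b_i\|=\|A_iw^*(e_i)\|\le\kappa$. So term $t$ is a convex combination of $N^{t+1}$ vectors of norm at most $(1-1/\kappa)^t$, and these vectors depend on neither $x$ nor $z$.

For any $y\in\mathbb R^d$, we have $\langle a,y\rangle=\langle z,n^{-1/2}\sum_{j>\ell}y_j\rangle$, and the second vector has norm at most $\|y\|$. By (3) and the sub-Gaussian maximal inequality, term $t$ contributes at most

$$
(1-1/\kappa)^t\sqrt{2(t+1)\log(2N)/D}.
$$

Finally, $\sum_t(1-1/\kappa)^t\sqrt{t+1}\le\kappa^{3/2}$, by Jensen's inequality for a geometric variable of mean $\kappa$. ∎

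Let $Z$ be the server's view. It consists of $z$, all randomness known to the server, and the bits received. The output $\hat x$ is a function of $Z$. Let $\mathcal I$ be the mutual information under $\mathbb P$ between $Z$ and the private matrices. Those matrices are independent of $z$ and of the server's randomness. A protocol of cost $B$ therefore has $\mathcal I\le B\log2\le B$.

**Lemma 6** (The planted path is not detected). *There is $c_1=c_1(\alpha)>0$ such that, if $\mathcal I\le c_1ND^{2-2/s}$, the laws of $(\omega,Z)$ under $\mathbb P$ and $\mathbb Q$ have total variation distance at most $1/10$.*

*Proof. Step 1: the posterior.* Fix $z$ and the server's randomness. The probability of any sequence of replies is a product with one factor per client, and each factor depends only on that client's matrix. So under $\mathbb P$, given $Z$, the private matrices are independent. Call their conditional laws $\nu_i$. Then

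$$
\mathbb E_{\mathbb P}\sum_i\mathrm{KL}(\nu_i\|\mathsf H)=\mathcal I.
$$

Call $Z$ *good* if this sum is at most $20c_1ND^{2-2/s}$. By Markov's inequality, $Z$ is good with $\mathbb P$-probability at least $19/20$.

*Step 2: the likelihood ratio.* Write $W_\omega=W''W'$, where $W'$ is the product over the first $\ell/2$ slots. By symmetry of $\phi$, the density of $\mathbb Q$ with respect to $\mathbb P$ is

$$
\int\phi_v(u)\,\phi_z(W_\omega u)\,d\sigma(u)=\int(T_{W'}\phi_v)\,(T_{W''^\top}\phi_z)\,d\sigma .
$$

The likelihood ratio $\Lambda$ of $(\omega,Z)$ is the conditional expectation of this density under $\mathbb P$. By Step 1, $\Lambda=\int pp'\,d\sigma$, where

$$
p=T_{\nu_{i_s}}T_{V_s}\cdots T_{\nu_{i_1}}T_{V_1}\phi_v .
$$

Here $i_1,\dots,i_s$ are the private clients on the first half of $\omega$, and $V_j$ is the product of the $L$ known matrices preceding $i_j$. The density $p'$ has the same form. It starts from $\phi_z$ and traverses the second half backward, with all matrices transposed. Transposition preserves both the isotropy of our $V_j$ and the divergence from $\mathsf H$.

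For nonnegative numbers, $pp'\ge1-(1-p)_+-(1-p')_+$. Lemma 2 therefore gives

$$
(1-\Lambda)_+\le\big(J(p)+J(p')\big)/\sqrt D. \tag{10}
$$

*Step 3: averaging over paths.* Fix a good $Z$. Under $\mathbb P$ the path is independent of $Z$. Hence the $V_j$ are independent and isotropic, and the $i_j$ are independent of them and of each other, each uniform in its slot.

Let $m_j$ be the average of $\mathrm{KL}(\nu_i\|\mathsf H)$ over the $j$-th private slot. Since $sM\ge N/8$,

$$
\frac1s\sum_{j=1}^sm_j\le160c_1D^{2-2/s}.
$$

Apply Lemma 1 at each of the $s$ steps, with Jensen's inequality for the choice of $i_j$. Lemma 3 and the arithmetic–geometric mean inequality then give

$$
\mathbb E_\omega J(p)\le\frac{7D}{\sqrt\alpha}\prod_{j=1}^s4\Big(\frac{m_j}{D^2}\Big)^{1/4}\le\frac{7\sqrt D}{\sqrt\alpha}\Big(4(160c_1)^{1/4}\Big)^s.
$$

The same bound holds for $p'$. Choose $c_1$ so that $4(160c_1)^{1/4}\le\sqrt\alpha/280$. By (10), $\mathbb E_\omega(1-\Lambda)_+\le1/20$ for every good $Z$. The total variation distance equals $\mathbb E_{\mathbb P}(1-\Lambda)_+$, which is at most $1/20+1/20$. ∎

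### B.3 Completing the Proofs

**Proof of Proposition 2.** Take $c=c_1/4$. Since $d/n<2D$, the assumed cost bound implies the hypothesis of Lemma 6. Let $i^*$ be the client of $\omega$ in the first private slot, and put $\tau=\alpha g^2/(2\kappa)$. We bound the $\mathbb Q$-probability of three events.

*(i) The planted path is inaccurate.* We have

$$
1-\langle z,W_\omega v\rangle=\tfrac12\|z-W_\omega v\|^2\le\|z-W_\omega u\|^2+\|u-v\|^2.
$$

By Lemma 3, the right side has mean at most $\alpha/20$. Hence $\langle z,W_\omega v\rangle<1-\alpha$ with probability at most $1/20$.

*(ii) The output gives $i^*$ weight at least $\tau$.* Under $\mathbb P$, the client $i^*$ is uniform among $M$ clients and independent of $\hat x$. The event thus has $\mathbb P$-probability at most $1/(M\tau)$. This is at most $1/20$ by (2), for $C$ large enough. By Lemma 6, its $\mathbb Q$-probability is at most $3/20$.

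*(iii) Some weighting helps without the matrix of $i^*$.* Replace $U_{i^*}$ by a fresh Haar matrix, keep $z$, and let $w^\circ(x)$ be the new minimizer. Given $\omega$, $u$ and all the other matrices, the original vector $W_\omega u$ is uniform, and hence so is $z$. The modified instance therefore has the same law as an instance under $\mathbb P$. By Lemma 5, Markov's inequality and (2), for $C$ large enough the event

$$
\sup_x|\langle a,w^\circ(x)\rangle|>\alpha g^2/2
$$

has probability at most $1/20$.

With $\mathbb Q$-probability at least $3/4$, none of the three events occurs. In that case Lemma 4 gives the stated bound on $\min F$.

The client $i^*$ is not in slot 1, so the replacement changes only its Hessian, say to $A^\circ_{i^*}$. Thus

$$
A(\hat x)\big(w^*(\hat x)-w^\circ(\hat x)\big)=\hat x^{(i^*)}(A^\circ_{i^*}-A_{i^*})\,w^\circ(\hat x).
$$

It follows that $\|w^*(\hat x)-w^\circ(\hat x)\|<\kappa\tau=\alpha g^2/2$. Therefore $\langle a,w^*(\hat x)\rangle<\alpha g^2$, and (8) gives $F(\hat x)>f_0(0)-\alpha g^2$.

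By averaging, there is a fixed instance on which both conclusions hold with probability at least $3/4$ over the randomness of the protocol. ∎

**Proof of Theorem 1.** Take $s=L=\lceil\log_2d\rceil$, so that $n=O(\log^2d)$. Apply Proposition 2 with condition number $\kappa'=1+4n^3/\alpha=O(\log^6d)$. Its instances are valid for every $\kappa\ge\kappa'$. We have

$$
g^2\ge e^{-4n^3/(\kappa'-1)}\ge1-\alpha,\qquad d^{2/L}\le4.
$$

So (2) holds for $C\log^7d\le N\le e^{\sqrt d}$ and large $d$. Also $(d/n)^{2-2/s}\ge d^2/(4n^2)=\Omega(d^2/\log^4d)$. Finally,

$$
\min F\le\tfrac12-(\tfrac12-2\alpha)(1-\alpha)\le3\alpha,\qquad f_0(0)-\alpha g^2\ge\tfrac12-2\alpha.
$$

For the last assertion, choose $\alpha$ with $\frac12-5\alpha\ge\epsilon$. ∎

**Proof of Theorem 2.** Take $L=\lceil4/\gamma\rceil$. For fixed $s,\kappa,\alpha$, condition (2) holds throughout the stated range of $N$ once $d$ is large. For large $d$, Proposition 2 then gives

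$$
B^*\ge Nd^{2-3/s}\qquad\text{whenever }\epsilon\le(\tfrac12-3\alpha)g^2.
$$

(a) Take $\alpha=1/10$. Then $\log(1/g^2)\le C's\log(s+1)$, where $C'$ depends only on $\kappa,\gamma$. For small $\epsilon$ we may therefore take $s=\lfloor c'\log(1/\epsilon)/\log\log(1/\epsilon)\rfloor\ge1$, with a small constant $c'=c'(\kappa,\gamma)$.

(b) Choose $\alpha\le1/10$ with $(\frac12-3\alpha)(1-\alpha)\ge\epsilon$. For large $\kappa$, take $s=\lfloor c'\kappa^{1/3}\rfloor\ge1$, with $c'=c'(\epsilon,\gamma)$ small enough that $4n^3\le\alpha(\kappa-1)$. Then $g^2\ge1-\alpha$, as required. ∎

## C Proof of the Upper Bounds

We use repeatedly that $f_0$ is 3-Lipschitz on the ball of radius 2.

**Proof of Theorem 3(a).** Each client rounds $A_i$ symmetrically to operator-norm error $\epsilon/32$, and rounds $b_i$ to Euclidean error $\epsilon/32$. This takes $O(\log(2\kappa d/\epsilon))$ bits per entry. Every rounded mixture has Hessian at least $I/2$, so its minimizer is within $\epsilon/8$ of $w^*(x)$. The server thus knows $F$ uniformly within $3\epsilon/8$, and a minimizer of its approximation is $\epsilon$-optimal. ∎

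**Proof of Theorem 3(b).** In this proof, constants may depend on $\kappa$ and $\epsilon$.

*Reduction to products.* The scaled Chebyshev polynomial $R$ of degree $k$ satisfies $R(0)=1$ and

$$
\max_{[1,\kappa]}|R|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\le\frac\epsilon{32}.
$$

Let $P(y)=(1-R(y))/y$ and $\tilde w(x)=P(A(x))b(x)$. Then $\tilde w(x)-w^*(x)=-R(A(x))w^*(x)$, so $|f_0(\tilde w(x))-F(x)|\le\epsilon/8$ on $\mathcal X$.

Expand $f_0(\tilde w(x))$. It is a known constant plus a linear combination, with coefficients depending only on $P$, of a bounded number of terms. Each term is an average of products

$$
y^\top B_1\cdots B_m\,y',\qquad m\le2k-1,
$$

over client indices drawn independently from $x$. The matrices are among $A_0,\dots,A_N$, and the vectors are among $a,b_1,\dots,b_N$. There are $O(N^{2k})$ such products. To know $F$ uniformly within $\epsilon/2$, it suffices to estimate all of them to a small constant accuracy. After rescaling, we may assume that every factor has norm at most 1.

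*Estimating one product.* The sketches determine

$$
(S_1y)^\top(S_1B_1S_2^\top)\cdots(S_mB_mS_{m+1}^\top)(S_{m+1}y').
$$

For a fixed vector $\xi$, the vector $S_j^\top S_j\xi$ has mean $\xi$ and covariance

$$
\frac1t\Big(\|\xi\|^2I+\xi\xi^\top-2\operatorname{diag}(\xi_1^2,\dots,\xi_d^2)\Big)\preceq\frac{2\|\xi\|^2}tI.
$$

By independence of the $S_j$, the estimate is unbiased. Reading the product from right to left, each $S_j^\top S_j$ multiplies the mean squared norm by at most $1+2d/t$. It also increases the operator norm of the covariance by at most $2/t$ times the previous mean squared norm. The matrices $B_j$ increase neither quantity. So for $t\ge d^{1-1/(2k)}$, the variance is at most

$$
\frac{4k}t\Big(1+\frac{2d}t\Big)^{2k-1}\le4k\,3^{2k}\,\frac{d^{1-1/(2k)}}t .
$$

Take $t=\lceil Cd^{1-1/(2k)}\rceil$. By Chebyshev's inequality, each estimate has the required accuracy with probability at least $9/10$. Medians over $O(\log(2N))$ repetitions are accurate for all products simultaneously with probability at least $2/3$.

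*Cost.* Each sketched factor has norm $O(d)$, and each product has a bounded number of factors. Rounding to $O(\log(2d))$ bits per entry therefore preserves the accuracy. Each client uploads $O(t^2)=O(d^{2-1/k})$ entries per repetition. ∎

**Proof of Theorem 3(c).** By (A1)–(A3), $\|\lambda^*(x)\|\le2$ and

$$
\|\nabla f_i(w^*(x))\|=\|A_i(w^*(x)-w^*(e_i))\|\le2\kappa.
$$

Proposition 1 gives $\sum_ix^{(i)}\partial_iF(x)=0$. Hence the derivative of $F$ in the direction $e_i-x$ is $\partial_iF(x)$, and

$$
\max_{y\in\mathcal X}\langle\nabla F(x),x-y\rangle=-\min_i\partial_iF(x).
$$

*Curvature.* Along a segment $x_\theta=x+\theta(y-x)$ in $\mathcal X$, the minimizer $w=w^*(x_\theta)$ satisfies

$$
w'=-A(x_\theta)^{-1}\sum_i(y^{(i)}-x^{(i)})\nabla f_i(w),\qquad w''=-2A(x_\theta)^{-1}\big(A(y)-A(x)\big)w'.
$$

Thus $\|w'\|\le4\kappa$ and $\|w''\|\le8\kappa^2$. The second derivative of $F(x_\theta)$ is at most $\|w'\|^2+2\|w''\|\le32\kappa^2$.

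*Inner loops.* Set $\zeta=\epsilon/(64\kappa)$ and $K=\lceil\kappa\log(6/\zeta)\rceil$. Round vector replies to Euclidean error $\zeta/2$. Each inner step multiplies the error by at most $1-1/\kappa$ and adds at most $\zeta/(2\kappa)$. Both loops start at distance at most 3 from their fixed points, so each ends within $\zeta$ of it. Consequently,

$$
\|w-w^*(x)\|\le\zeta,\qquad\|\lambda-\lambda^*(x)\|\le2\zeta.
$$

It follows that $|\lambda^\top\nabla f_i(w)-\partial_iF(x)|\le8\kappa\zeta=\epsilon/8$. Rounding scalar replies to error $\epsilon/8$ gives $|G_i-\partial_iF(x)|\le\epsilon/4$.

*Outer loop.* If the algorithm stops, then $\min_i\partial_iF(x)\ge-\epsilon$, as required. Otherwise $\partial_jF(x)\le-\epsilon/2$. With $\eta=\epsilon/(64\kappa^2)$, the update then decreases $F$ by at least

$$
\frac{\eta\epsilon}2-16\kappa^2\eta^2=\frac{\epsilon^2}{256\kappa^2}.
$$

Since $0\le F\le2$, there are $O(\kappa^2/\epsilon^2)$ iterations, and the support of $x$ has size $O(\kappa^2/\epsilon^2)$. Each iteration uploads $N$ scalars and $2K$ vectors per client in the support, with $O(\log(2\kappa d/\epsilon))$ bits per entry. The total is $(N+d)\,\mathrm{poly}(\kappa/\epsilon)\log(2d)$ bits. ∎
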